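\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand\tr{\textnormal{tr}}
\newcommand\bone{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Explicit inverse of an almost Toeplitz tridiagonal matrix:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the invertibility criterion and the inversion formula stated by Tan for real symmetric tridiagonal matrices of order at least two whose off-diagonal entries all equal $1$ or all equal $-1$, and whose diagonal is constant apart from two equal end entries. One combination of the rows of a linear system isolates its first unknown, and forward substitution does the rest. The resulting identity holds whether or not the matrix is invertible, and it yields both the criterion and the entries of the inverse. No determinant, factorization or Wronskian is used, and the diagonal entries are unrestricted. For invertible matrices of this class we also derive briefly the traces of the inverse and of its square and, when the interior diagonal is nonnegative, the row sums of the inverse.
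\\[2mm]
Mathematics subject classification: 15A09, 39A06, 62M10
\end{abstract}

\section{Introduction}
A tridiagonal system is a three-term recurrence with a condition at each end, and such systems are common in time series analysis, spatial statistics and numerical approximation. Their inverses have a long history, surveyed by \cite{Meurant1992}. For constant diagonals with perturbed corners, closed forms were obtained by \cite{Dow2003} and \cite{Yueh2008}, among others.

Several routes lead to such formulas. The entries of the inverse can be written through principal minors \citep{Gantmacher2002, Usmani1994} or through the pivots of a triangular factorization \citep{Meurant1992}. \cite{Encinas2018} construct the Green's function of a discrete boundary value problem, and \cite{Verwee2026} verifies the Toeplitz formula by means of a constant Wronskian. \cite{Kurmanbek2025} start from the Toeplitz inverse and correct it for the two end entries. Closest to this note is the method of \cite{Lewis1982}, in the form presented by \citet[Section 2.3]{Keller2015}. It starts from a nonsingular matrix, computes the last column of the inverse by one recurrence and fills in a triangle by another. \cite{Ikebe1979} treats Hessenberg matrices in a similar spirit.

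Our subject is the real $n\times n$ matrix
\begin{equation}\label{Q}
Q=\begin{bmatrix}
d & -b & & & \\
-b & c & -b & & \\
 & \ddots & \ddots & \ddots & \\
 & & -b & c & -b\\
 & & & -b & d
\end{bmatrix},
\qquad n\ge 2,\quad b=\pm1 .
\end{equation}
Put $\lambda=c-d$. The main theorem of \citet[Theorem 1]{Tan2018} determines when $Q^{-1}$ exists and gives its entries, for $c\ge0$ and $\lambda\ne0$. Its proof quotes the pivot formula of \cite{Meurant1992} and then solves the recurrence for the pivots. We prove the theorem directly, for all real $c$ and $d$.

The two ingredients of the proof are classical. Propagating a column of the inverse by the recurrence is the idea of Lewis and Ikebe, and detecting singularity from the residual of one end equation is the idea behind Hyman's method \citep[see][]{Wilkinson1965}. Our contribution is to combine them, before anything is known about invertibility, into the single identity \eqref{key}. Existence of the inverse and the formula for it are then two substitutions in that identity.

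Section \ref{sec:appl} recalls where $Q$ occurs. Section \ref{sec:inv} contains the proof and compares it with the earlier ones. Sections \ref{sec:rows} and \ref{sec:trace}, on which the proof does not depend, treat row sums and traces.

\section{Applications}\label{sec:appl}
The following examples are taken from \cite{Tan2018}. Let $0<|\phi|<1$ and $\gamma\ge0$, and set
\[
b=\phi/|\phi|,\qquad c=(1+\gamma+\phi^2)/|\phi|,\qquad d=(1+\gamma)/|\phi| .
\]
For $\gamma=0$, the matrix $Q$ is proportional to the precision matrix of a stationary first order autoregression with coefficient $\phi$. For $\gamma>0$, it is proportional to the conditional precision matrix of a Gaussian process of this kind, observed in Gaussian white noise at signal-to-noise ratio $\gamma$. The row sums and traces below enter the choice of parametrization for that model. The values $(b,c,d)=(-1,4,2)$ give the system for a clamped cubic spline on equally spaced knots.

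\section{Inverse of the tridiagonal matrix}\label{sec:inv}
Write $U_i=U_i(c/2)$ for the Chebyshev polynomials of the second kind evaluated at $c/2$, so that $U_{-1}=0$, $U_0=1$ and $U_i=cU_{i-1}-U_{i-2}$ for $i\ge1$. The $k$th coordinate vector is denoted by $e_k$.

\begin{definition}
Let
\begin{equation}\label{beta}
\beta_0=1,\qquad \beta_1=d,\qquad \beta_i=c\beta_{i-1}-\beta_{i-2}\quad(i\ge2),
\end{equation}
and let $\Delta=d\beta_{n-1}-\beta_{n-2}$.
\end{definition}

Lemma \ref{lem} puts these numbers in closed form, by the check of initial values pointed out in \cite{Tan2018}. The proof of Theorem \ref{thm} uses only their definition.

\begin{lemma}\label{lem}
We have $\beta_i=U_i-\lambda U_{i-1}$ for $i\ge0$, and
\[
\Delta=\beta_n-\lambda\beta_{n-1}=U_n-2\lambda U_{n-1}+\lambda^2U_{n-2}.
\]
\end{lemma}
\begin{proof}
The sequence $U_i-\lambda U_{i-1}$ satisfies the recurrence in \eqref{beta} and begins with $1$ and $c-\lambda=d$. For the second statement, substitute $d=c-\lambda$ in the definition of $\Delta$.
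\end{proof}

\begin{theorem}\label{thm}
Let $Q$ be as in \eqref{Q}, with $n\ge2$, $b=\pm1$ and any real $c$ and $d$. Then $Q$ is invertible if and only if $\Delta\neq0$. In that case $Q^{-1}$ is symmetric, and $Q^{-1}_{ij}=u_iv_j$ for $i\le j$, where
\[
u_i=b^{i-1}\beta_{i-1},\qquad v_i=b^{i-1}\beta_{n-i}/\Delta\qquad(i=1,\dots,n).
\]
\end{theorem}
\begin{proof}
Multiplying the $i$th row and column by $b^{i-1}$, for every $i$, replaces $b$ by $1$ in $Q$ and multiplies the $(i,j)$ entry of an inverse by $b^{i-1}b^{j-1}$. So let $b=1$.

Put $w=(\beta_{n-1},\dots,\beta_0)^T$. By \eqref{beta},
\begin{equation}\label{row}
w^TQ=(d\beta_{n-1}-\beta_{n-2},\,0,\dots,0,\,d\beta_0-\beta_1)=\Delta e_1^T .
\end{equation}
If $\Delta=0$, then $Q$ is singular, because $w_n=1$.

Let $Qx=y$, where $y_k=0$ for all $k<j$. The first $j-1$ equations are the recurrence \eqref{beta} again ($x_2=dx_1$, $x_3=cx_2-x_1$, and so on), so $x_i=\beta_{i-1}x_1$ for $i\le j$. By \eqref{row}, $\Delta x_1=w^Ty$. Hence
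\begin{equation}\label{key}
\Delta x_i=\beta_{i-1}\,w^Ty\qquad(i\le j).
\end{equation}
Suppose $\Delta\ne0$. Taking $y=0$ and $j=n$ gives $x=0$, so $Q$ is invertible, and $Q^{-1}$ is symmetric because $Q$ is. Taking $y=e_j$ gives $Q^{-1}_{ij}=\beta_{i-1}\beta_{n-j}/\Delta$ for $i\le j$.
\end{proof}

The only matrix product computed above is \eqref{row}, and its entries restate the definitions of $\beta_i$ and $\Delta$. By comparison, a proof by minors needs Cramer's rule, the recurrence for the principal minors, and the block form and sign of every cofactor. A direct verification, as in \citet[Theorem 7]{Verwee2026}, checks the product of the matrix with the proposed inverse above, below and on the diagonal. For $Q$, the diagonal requires the Wronskian identity
\[
\beta_j\beta_{n-j}-\beta_{j-1}\beta_{n-j-1}=\Delta\qquad(j=1,\dots,n-1),
\]
which takes an argument of its own. Our proof needs no such identity, because it never uses the $j$th equation of $Qx=e_j$ separately. The recursive derivation of Lewis's formula \citep[Sections 2.1--2.3]{Keller2015} is the nearest in length, and the saving over it is smaller. That derivation assumes that the inverse exists, so the criterion $\Delta\neq0$ has to be supplied in addition. Here it is contained in \eqref{row} and \eqref{key}.

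\begin{remark}
The pivots used by \cite{Tan2018} are the ratios $\beta_i/\beta_{i-1}$, so that proof needs a supplementary argument when one of $\beta_1,\dots,\beta_{n-1}$ vanishes. This can happen under its hypotheses. For $n=3$, $b=1$, $c=1/2$ and $d=2$, we have $\beta_2=0$ and $\Delta=-2$. The proof above divides only by $\Delta$, and gives
\[
\begin{bmatrix}2&-1&0\\-1&1/2&-1\\0&-1&2\end{bmatrix}^{-1}
=-\frac12\begin{bmatrix}0&2&1\\2&4&2\\1&2&0\end{bmatrix}.
\]
\end{remark}

The two special forms recorded by \citet[Corollaries 1 and 2]{Tan2018} follow by substitution.

\begin{corollary}\label{cor2}
If $c=2$, Theorem \ref{thm} holds with $\beta_i=1+(1-\lambda)i$ and $\Delta=(1-\lambda)\{(1-\lambda)(n-1)+2\}$.
\end{corollary}
\begin{proof}
Use $U_i(1)=i+1$ in Lemma \ref{lem}.
\end{proof}

\begin{corollary}
Suppose $c\ne\pm2$. Let $r_\pm=(c\pm\sqrt{c^2-4})/2$, $\varphi_\pm=r_\pm-\lambda$, $\kappa_i=\varphi_+r_+^i-\varphi_-r_-^i$ and $\kappa=\varphi_+^2r_+^{n-1}-\varphi_-^2r_-^{n-1}$. Then $Q$ is invertible if and only if $\kappa\neq0$, in which case
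\[
Q^{-1}_{ij}=b^{i+j}\,\frac{\kappa_{i-1}\kappa_{n-j}}{\kappa_0\kappa}\qquad(i\le j).
\]
\end{corollary}
\begin{proof}
The $\kappa_i$ satisfy the recurrence in \eqref{beta}, with $\kappa_0=r_+-r_-\ne0$ and $\kappa_1=d\kappa_0$. Thus $\beta_i=\kappa_i/\kappa_0$, and Lemma \ref{lem} gives $\kappa_0\Delta=\kappa_n-\lambda\kappa_{n-1}=\kappa$.
\end{proof}

\section{Row sums of the inverse}\label{sec:rows}
The row sums were found by \citet[Theorem 2]{Tan2018} by adding up the entries of $Q^{-1}$. It is quicker to apply $Q$ to the vector of ones, $\bone$. The two cases below cover every $c\ge0$.

\begin{theorem}
Suppose $\Delta\ne0$, and let $s=Q^{-1}\bone$. Then
\[
s_i=\begin{cases}
\dfrac{1-(b-\lambda)(v_i+v_{n-i+1})}{c-2b} & \text{if } c\ne 2b,\\[3mm]
\dfrac{(i-1)(n-i)}{2}+\dfrac{n}{2(1-\lambda)} & \text{if } c=2 \text{ and } b=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{ones}
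Q\bone=(c-2b)\bone+(b-\lambda)(e_1+e_n).
\end{equation}
By Theorem \ref{thm}, $Q^{-1}_{i1}=v_i$ and $Q^{-1}_{in}=v_{n-i+1}$, so multiplying \eqref{ones} by $Q^{-1}$ settles the first case. In the second case, $\lambda\ne1$ by Corollary \ref{cor2}. The vector with entries $z_i=(i-1)(n-i)/2$ satisfies $Qz=\bone-(n/2)(e_1+e_n)$. Together with \eqref{ones}, this shows that $Q$ maps $z+n\bone/\{2(1-\lambda)\}$ to $\bone$.
\end{proof}

\section{Traces of the inverse and its square}\label{sec:trace}
\citet[Theorems 3 and 4]{Tan2018} evaluates the traces for $c\ne2$ through geometric sums. Differentiating \eqref{row} gives them in another form, valid for every $c$. It is the familiar expression for the trace of a resolvent as a logarithmic derivative.

\begin{theorem}
Suppose $\Delta\neq0$, and define the polynomial
\[
p(t)=U_n\Big(\frac{c+t}{2}\Big)-2\lambda U_{n-1}\Big(\frac{c+t}{2}\Big)+\lambda^2U_{n-2}\Big(\frac{c+t}{2}\Big).
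\]
Then $p(0)=\Delta$, and
\[
\tr(Q^{-1})=\frac{p'(0)}{\Delta},\qquad
\tr(Q^{-2})=\frac{p'(0)^2-\Delta\,p''(0)}{\Delta^2}.
\]
\end{theorem}
\begin{proof}
The change of signs in Theorem \ref{thm} is a similarity, so let $b=1$. Let $u(t)$ and $w(t)$ be the vectors $u$ and $w$ formed for $Q+tI$. This shift leaves $\lambda$ unchanged, so Lemma \ref{lem} and \eqref{row} give $p(0)=\Delta$ and $w(t)^T(Q+tI)=p(t)e_1^T$. Differentiate, and multiply on the right by $u(t)$, whose first entry is $1$:
\[
w'(t)^T(Q+tI)u(t)+w(t)^Tu(t)=p'(t).
\]
The first term is zero, since $(Q+tI)u(t)$ is a multiple of $e_n$ by \eqref{beta} and $w_n(t)=1$ is constant. For $t$ near $0$, the second term equals $p(t)\,\tr\{(Q+tI)^{-1}\}$ by Theorem \ref{thm}. Hence $\tr\{(Q+tI)^{-1}\}=p'(t)/p(t)$ near $0$. Evaluate this identity and its derivative at $t=0$, noting that the derivative of $(Q+tI)^{-1}$ is $-(Q+tI)^{-2}$.
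\end{proof}

\section{Conclusion}
For the matrices \eqref{Q}, the invertibility criterion and all entries of the inverse follow from one row combination and forward substitution. The argument is the same for every real $c$ and $d$, including the values at which a pivot vanishes. It also leads to the row sums and traces without the evaluation of any series. The bounds and large-$n$ limits studied by \cite{Tan2018} are separate results and have not been revisited here.

\end{document}
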